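# Restoring 0.234: Metropolis Algorithms on Random Marginals of Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The acceptance rate 0.234 is not optimal for random walk Metropolis algorithms when the target has a few very narrow directions or a hard boundary. We prove that, for log-concave targets, all such exceptions disappear once a few random directions are integrated out. Consider any log-concave density on $\mathbf R^d$, with covariance condition number $\kappa$, and its marginal on a random subspace of codimension $n$. For all but $C_\varepsilon\log(2\kappa d)$ values of $n$, with probability at least $1-\varepsilon$, the acceptance curve on this marginal is within $\varepsilon$ of the classical curve, and the rate maximizing the expected squared jump is within $\varepsilon$ of 0.234. Neither smoothness nor independence is assumed. One scalar equation locates the optimal proposal variance, and an adjoined slow, independent component has the classical Langevin limit. The source of these results is a central limit theorem in small codimension: such marginals are nearly normal along a random line through a random point.

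## 1 Introduction

This paper concerns the range of validity of the best known tuning rule for random walk Metropolis (RWM) algorithms. For smooth targets with *iid* components, Roberts, Gelman and Gilks [22] found that Gaussian proposals of variance $\sigma^2$ are accepted at a rate close to $2\Phi(-\sigma\sqrt I/2)$, where $I$ is the total Fisher information. Efficiency is highest at $\sigma=2.38/\sqrt I$, where the rate is 0.234.

Bédard [2, 3] identified a limit to this rule. If finitely many components retain a fixed share of the total precision, the acceptance curve depends on their densities and the optimal rate changes. If they dominate the precision, a homogeneous proposal can be very inefficient, and the remedy in [3] requires knowing the scale of each component. Hard boundaries give a second kind of exception, with optimal rate $e^{-2}$ (Neal, Roberts and Yuen [19]). Accordingly, the positive results in [8, 23, 24, 26] rest on product structure, symmetry, or hypotheses on the derivatives of the log-density.

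We show that a single operation, which uses no knowledge of the difficult directions, removes these exceptions for log-concave targets. We draw a few directions at random, integrate them out, and run RWM on the marginal. The classical theory then applies, except for $O(\log(2\kappa d))$ choices of the number of directions. In particular, in high dimension a logarithmic number of directions is enough. For the product targets of [3] with log-concave components, a number independent of $d$ and of the scales is enough.

The price is one low-dimensional integral per iteration. We measure efficiency per iteration, and our constants are not explicit.

The underlying probabilistic statement may be compared with Klartag's central limit theorem [11]. There, an isotropic log-concave law becomes globally normal when almost all directions are removed. Here it becomes locally normal when almost all directions are kept.

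Our equation for the proposal variance has the form of the replica-symmetric equation of random linear estimation [10]. That equation was proved for *iid* signals, with a number of measurements proportional to the dimension, in [1, 21]. For normal targets ours is a relation of the kind found in the theory of random sketching [7]. Integrating out variables is Liu's collapsing [16]. Samplers which instead move inside a random line or subspace are studied in [14, 20].

Sections 2 and 3 describe the target and the algorithm. The main results are stated in Section 4 and applied in Section 5. Section 6 derives them from the lemmas of Sections 7 to 9, and Section 10 discusses their scope.

## 2 The Target Distribution

Let $\pi$ be a log-concave probability density on $\mathbf R^d$. It may be discontinuous and may vanish outside a convex set. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of its covariance matrix, and put $\kappa=\lambda_{\max}/\lambda_{\min}$.

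We need to count narrow directions without referring to components. For a log-concave density $\mu$ on a Euclidean space of dimension $p$, write $\mu_t=\mu*\mathcal N(0,t\,\mathrm{Id})=e^{-V_t}$ and set

$$I_\mu(t)=\int|\nabla V_t|^2\,d\mu_t,\qquad N_\mu(t)=t\,I_\mu(t).$$

For a normal law with precisions $\theta_j^2$, we have $N_\mu(t)=\sum_j t\theta_j^2/(1+t\theta_j^2)$. Thus $N_\mu(t)$ is a smooth count of the directions narrower than $\sqrt t$.

By Lemma 7 below, $I_\mu$ is nonincreasing, while $N_\mu$ is continuous and nondecreasing, with limits $0$ and $p$. For $x>0$ define

$$\tau_\mu(x)=\sup\{t:N_\mu(t)\le x\},\qquad v_\mu(x)=\tau_\mu(x)/x .$$

Both are infinite for $x\ge p$. For $x<p$ we have $N_\mu(\tau_\mu(x))=x$ and $v_\mu(x)=1/I_\mu(\tau_\mu(x))$. Hence $v_\mu$ is nondecreasing.

## 3 Algorithm and Proposal Scaling

Fix $0\le n<d$, and let $U$ be the span of $n$ independent standard normal vectors. The *random marginal of codimension $n$* is

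$$\pi^U(x)=\int_U\pi(x+u)\,du,\qquad x\in U^\perp .$$

It is log-concave by Prékopa's theorem. We draw $U$ once and run RWM on $\pi^U$. A sample from $\pi^U$ is turned into a sample from $\pi$ by one draw from the $n$-dimensional conditional law.

Throughout, $z$ is a standard normal vector in the space under consideration. For a target $\mu$, RWM proposes $x+\sigma z$ and accepts with probability $1\wedge\mu(x+\sigma z)/\mu(x)$. Put

$$\omega(h)=\int\mu(x)\wedge\mu(x+h)\,dx .$$

In stationarity, the acceptance rate and the expected squared jumping distance are

$$a_\mu(\sigma)=\mathrm E\,\omega(\sigma z),\qquad \mathrm{ESJD}_\mu(\sigma)=\sigma^2\,\mathrm E\big[|z|^2\omega(\sigma z)\big].$$

Let $\mu_{x,z}$ be the *line law*, that is, the law on $\mathbf R$ with density proportional to $c\mapsto\mu(x+cz)$. Let $m_{x,z}$ be its mean. With $X\sim\mu$ independent of $z$, and $I>0$, define

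$$D(\mu,I)=\mathrm E\,\big\|\mu_{X,z}-\mathcal N(m_{X,z},1/I)\big\|_{TV}.$$

A small value of $D$ means that most line laws are nearly normal, with one common variance.

## 4 Optimal Scaling Results

Write $\upsilon(\ell)=2\ell^2\Phi(-\ell/2)$. Its unique maximizer is $\hat\ell\approx2.38$, and $\hat a=2\Phi(-\hat\ell/2)\approx0.234$.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $C_\varepsilon<\infty$ with the following property. Let $d\ge1$ and let $\pi$ be any log-concave density on $\mathbf R^d$. For all but at most $C_\varepsilon\log(2\kappa d)$ values of $n\in\{0,\dots,d-1\}$, with probability at least $1-\varepsilon$ over $U$, there is $I>0$ such that*

$$D(\pi^U,I)\le\varepsilon\qquad\text{and}\qquad\big|N_\pi(n/I)-n\big|\le\varepsilon n. \tag{1}$$

The next theorem shows that smallness of $D$ implies the classical scaling theory.

**Theorem 2.** *Let $\mu^{(k)}=e^{-V^{(k)}}$ be log-concave densities in dimensions $p_k$, and suppose that $D(\mu^{(k)},I_k)\to0$. We omit the index $k$.*

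*(i) In probability, $|\nabla V(X)|^2/I\to1$ and, locally uniformly in $\ell$,*

$$V\Big(X+\frac{\ell z}{\sqrt I}\Big)-V(X)-\frac{\ell\,z\cdot\nabla V(X)}{\sqrt I}\to\frac{\ell^2}2 .$$

*(ii) Uniformly over all $\ell>0$,*

$$a_\mu(\ell/\sqrt I)\to2\Phi(-\ell/2),\qquad \frac Ip\,\mathrm{ESJD}_\mu(\ell/\sqrt I)\to\upsilon(\ell).$$

*(iii) Suppose also that $I\to\infty$. Let $f$ be a positive $C^2$ density on $\mathbf R$, with $(\log f)'$ Lipschitz and $\int(f'/f)^4f<\infty$. Run RWM in stationarity on $\mu\otimes f$ with proposal variance $\ell^2/I$, and let $Y_i$ be its last component at step $i$. Then $(Y_{[Is]})_{s\ge0}$ converges weakly, in the Skorokhod topology, to the stationary solution of*

$$dY(s)=\upsilon(\ell)^{1/2}\,dB(s)+\tfrac12\upsilon(\ell)(\log f)'(Y(s))\,ds .$$

Applying Theorem 1 with a smaller $\varepsilon$, and then part (ii), gives the tuning rule.

**Corollary 3.** *After enlarging $C_\varepsilon$, the conclusion of Theorem 1 includes the following. The function $a_{\pi^U}$ is uniformly within $\varepsilon$ of $\sigma\mapsto2\Phi(-\sigma\sqrt I/2)$. The function $\mathrm{ESJD}_{\pi^U}$ attains its maximum, and every global maximizer $\hat\sigma$ satisfies*

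$$|\hat\sigma\sqrt I-\hat\ell|\le\varepsilon,\qquad|a_{\pi^U}(\hat\sigma)-\hat a|\le\varepsilon .$$

The exceptional values need not be known. If $n$ is drawn uniformly from the first $\lceil C_\varepsilon\log(2\kappa d)/\varepsilon\rceil$ integers, and these are smaller than $d$, it is exceptional with probability at most $\varepsilon$. There is also a criterion for a prescribed $n$, which does not involve $\kappa$.

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ there is $\eta>0$ such that, for every $\delta\in(0,1/2)$, there is $n_0=n_0(\varepsilon,\delta)$ with the following property. If $\pi$ is log-concave, $n_0\le n<d$, and*

$$\tau_\pi((1+\delta)n)\le(1+\eta)\,\tau_\pi((1-\delta)n), \tag{2}$$

*then $D\big(\pi^U,n/\tau_\pi(n)\big)\le\varepsilon$ with probability at least $1-\varepsilon$.*

In this case the optimal proposal variance is close to $\hat\ell^2\tau_\pi(n)/n$.

## 5 Product and Normal Targets

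We begin with targets of the form considered in [3].

**Corollary 5.** *Let $f$ be a log-concave density on $\mathbf R$ with finite Fisher information $J_f$, and let $\pi(x)=\prod_{j\le d}\theta_jf(\theta_jx_j)$, where $\theta_j=\theta_j(d)>0$. Fix $b$, put $R_d=\sum_{j>b}\theta_j^2$, and suppose that $\max_{j>b}\theta_j^2/R_d\to0$. For every $\varepsilon>0$ there is $n_0(\varepsilon,b)$ such that, for each fixed $n\ge n_0$ and all large $d$,*

$$\mathrm P\big(D(\pi^U,J_fR_d)\le\varepsilon\big)\ge1-\varepsilon .$$

*Proof.* We have $N_\pi(t)=\sum_jN_f(\theta_j^2t)$, where $0\le N_f\le1$ and $N_f(u)/u\uparrow J_f$ as $u\downarrow0$. For fixed $x$, this gives

$$x-o(1)\le N_\pi\big(x/(J_fR_d)\big)\le x+b .$$

Therefore $x-b\le J_fR_d\,\tau_\pi(x)\le x+o(1)$. Condition (2) follows when $\delta$ is small and $n$ is large. Apply Theorem 4 with $\varepsilon/2$. Replacing $n/\tau_\pi(n)$ by $J_fR_d$ changes $D$ by $O(b/n)+o(1)$. □

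Nothing is assumed about $\theta_1,\dots,\theta_b$. The marginal chain has nearly the acceptance curve that RWM would have if those components were absent. The same holds after any rotation of the target, so the narrow directions may be unknown.

For the uniform law on $[0,1]^d$, each smoothed component has density $\Phi(y/\sqrt t)-\Phi((y-1)/\sqrt t)$. Dominated convergence at the two endpoints gives $N_\pi(t)\sim2c_0d\sqrt t$ as $t\to0$, where $c_0=\int(\Phi')^2/\Phi$. If $n\to\infty$ and $n=o(d)$, Theorem 4 applies with $I\sim4c_0^2d^2/n$. The optimal rate thus returns to 0.234, however slowly $n$ grows.

Normal targets show that exceptional values must be allowed in Theorem 1.

**Proposition 6.** *There is $\varepsilon_0>0$ such that, for every $d\ge2$, some normal target with $\log\kappa=O(d\log d)$ satisfies $\mathrm P(\inf_ID(\pi^U,I)\ge\varepsilon_0)\ge1/2$ for every $n<d$.*

*Proof.* Take independent components with variances $s_j=A^j$. Let $M$ be the precision matrix of $\pi^U$. Some unit vector of $U^\perp$ is supported on the first $n+1$ coordinates, so the largest eigenvalue of $M$ is at least $1/s_{n+1}$.

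Let $Z$ be the $d\times n$ Gaussian matrix spanning $U$. With probability at least $1/2$, we have $\|Z\|\le C\sqrt d$ and the top $n\times n$ block has an inverse of norm at most $C\sqrt d$ (see [9]). Then each unit vector of $U^\perp$ whose coordinate $n+1$ vanishes has variance at least $s_{n+2}/(C'd^2)$. By the min-max principle, the other eigenvalues of $M$ sum to at most $C'd^3/s_{n+2}$. For $A=C'd^3$, the largest eigenvalue is therefore at least half of the trace.

The line laws are normal with precision $z^\top Mz$. Markov's inequality, and conditioning on all but the leading eigencoordinate of $z$, give

$$\mathrm P(|z^\top Mz/I-1|\le u)\le\tfrac14+C\sqrt u\qquad(I>0,\ u\le\tfrac12).$$

This bounds $D$ from below. □

## 6 Proofs of the Theorems

From now on, $C$ denotes an absolute constant. Dilations preserve the statements, so we often normalize one value of $I$ or $v$ to be 1.

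Let $z_1,z_2,\dots$ be independent standard normal vectors in $\mathbf R^d$, and let $\pi^j$ be the marginal orthogonal to the first $j$ of them. Write $I_j,N_j,v_j$ for its functions from Section 2. Given $z_1,\dots,z_j$, the density $\pi^{j+r}$ is a random marginal of $\pi^j$ of codimension $r$. By Lemma 10, $v_j(x)$ is nondecreasing in $j$.

We use the following published facts.

* **(F1)** A log-concave law on $\mathbf R$ with standard deviation $s$ has density at most $1/s$ [17] and Poincaré constant at most $12s^2$ [4].
* **(F2)** If log-concave laws on $\mathbf R$ converge weakly to $\mathcal N(0,1)$, they converge in total variation, their moments converge, and their densities converge uniformly [6]. By concavity, the one-sided derivatives of the log-densities then converge locally uniformly.
* **(F3)** (Brascamp and Lieb [5].) Under a density $e^{-W}$ on $\mathbf R$ with $W$ smooth and convex, $\mathrm{Var}\,\psi\le\mathrm E[(\psi')^2/W'']$. Under a law with a log-concave density relative to $\mathcal N(0,\mathrm{Id})$, $\mathrm{Var}\,\psi\le\mathrm E|\nabla\psi|^2$.
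* **(F4)** For a smooth density $\nu=e^{-W}$ on $\mathbf R$, the Gaussian logarithmic Sobolev inequality and Pinsker's inequality give
$$\|\nu-\mathcal N(m,1)\|_{TV}^2\le\tfrac14\int\big(W'(c)-(c-m)\big)^2d\nu .$$
* **(F5)** (Latała and Oleszkiewicz [15].) If a symmetric convex body $\mathcal K$ has inradius $w$ and $\mathrm P(z\in\mathcal K)\le1/2$, then $\mathrm P(z\in u\mathcal K)\le(2u)^{w^2/4}$ for $0\le u\le1$.

### 6.1 Proof of Theorem 1

Lemma 12 says that if $v_j$ is almost constant over a long interval, a few more random directions make the line laws normal. Lemma 13 says that otherwise a few more directions increase $v_j$ at the left end of that interval. The second alternative can occur only logarithmically many times.

*Constants.* Take $\rho$ from Lemma 12 with accuracy $\varepsilon^2/4$, and put $\eta=\min(\rho/4,\varepsilon/8)$. Take $A\ge1$ and a large integer $K$ from Lemma 13 for this $\eta$. Set

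$$L=\lceil K/\rho^2\rceil,\qquad y=L/\rho,\qquad r=\lceil Ay\rceil .$$

These depend only on $\varepsilon$. We may assume $d>r+K$.

*Normality.* For $0\le j\le d-r-K-1$, let

$$q_j=\mathrm P\big(v_j(y)>(1+\rho)v_j(K)\big).$$

On this event, Lemma 13 shows that, with conditional probability at least $1/2$,

$$v_{j+r}(K)\ge(1-\eta)v_j(y)\ge(1+\rho/2)v_j(K).$$

Since $v_j(K)$ never decreases with $j$,

$$\tfrac12\log(1+\rho/2)\sum_jq_j\le\sum_j\mathrm E\log\frac{v_{j+r}(K)}{v_j(K)}\le r\,\mathrm E\log\frac{v_{d-K-1}(K)}{v_0(K)} .$$

For large $K$, Lemma 7(c) gives $v_0(K)\ge\lambda_{\min}/(Kd^4)$. Applied in dimension $K+1$, it also gives $v_{d-K-1}(K)\le\lambda_{\max}$. The right side is thus at most $r\log(K\kappa d^4)$. Consequently $q_j\le\varepsilon/4$ for all but $C_\varepsilon\log(2\kappa d)$ indices.

Fix such an index $j$, and put $n=j+L$ and $I=1/v_j(K)$. Lemma 12 and Markov's inequality give $D(\pi^n,I)\le\varepsilon$ with probability at least $1-\varepsilon/2$.

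*The value of $I$.* We may discard all $n$ below a constant depending on $\varepsilon$. Put $\delta=\varepsilon/(8A)$.

If $(1+\varepsilon)n\ge d$, then $N_\pi(n/I)\le(1+\varepsilon)n$ trivially. Otherwise let $m=\lfloor(1+\varepsilon)n\rfloor$, so that $n\le(1-\delta)m$ and $K\le(m-j)/2$. By Lemma 14, with probability at least $1-\delta$,

$$n/I=n\,v_j(K)\le\frac{n\,v_0(m)}{1-\delta}\le\tau_\pi(m).$$

Hence $N_\pi(n/I)\le(1+\varepsilon)n$.

For the other bound, let $m=\lceil(1-\varepsilon)n\rceil$, $i=\lfloor(1-\delta)m\rfloor$ and $x=2(m-i)$. For large $n$ we have $Ax\le3\varepsilon n/8\le j-i$. Apply Lemma 14 at index $i$, and then Lemma 13 to $\pi^i$. With probability at least $1-\delta-\eta$,

$$n/I\ge n(1-\eta)v_i(x)\ge n\,\frac{1-\eta}{1+\delta}\,v_0(m)\ge\tau_\pi(m).$$

Hence $N_\pi(n/I)\ge(1-\varepsilon)n$. The total failure probability is at most $\varepsilon$. The number of values of $n$ lost at the two ends of the range depends only on $\varepsilon$. □

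### 6.2 Proof of Theorem 2

In (i) and (ii) we normalize $I=1$.

(i) Given the line, the position $-m_{X,z}$ of $X$ relative to the mean follows the centred line law. It therefore converges in distribution to $\mathcal N(0,1)$. By (F2), in probability and locally uniformly in $\ell$,

$$V(X+\ell z)-V(X)=-\ell m_{X,z}+\ell^2/2+o(1),\qquad z\cdot\nabla V(X)=-m_{X,z}+o(1).$$

This is the expansion. The characteristic function of $z\cdot\nabla V(X)$ is $\mathrm E\,e^{-u^2|\nabla V(X)|^2/2}$, and it tends to $e^{-u^2/2}$. The continuity theorem for Laplace transforms gives $|\nabla V(X)|^2\to1$.

(ii) Lemma 8 gives the first limit. It also gives $p\to\infty$ and, eventually, $a_\mu(\ell)\le C\ell^{-8}$. Since $|z|^2/p\to1$ in $L^2$, the second limit holds locally uniformly. By Cauchy–Schwarz,

$$\mathrm{ESJD}_\mu(\ell)/p\le\ell^2\sqrt{3a_\mu(\ell)}\le C\ell^{-2},$$

so the convergence is uniform.

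(iii) Put $\sigma=\ell/\sqrt I\to0$, $W=V(x)-V(x+\sigma z)$ and $\alpha_x(u)=\mathrm E_z[1\wedge e^{u+W}]$. The function $\alpha_x$ is 1-Lipschitz, with almost everywhere derivative $\mathrm E_z[e^{u+W};u+W<0]$. By (i), the conditional law of $W$ given $X$ tends in probability to $\mathcal N(-\ell^2/2,\ell^2)$. This law has no atom. Hence, in probability as $k\to\infty$ and $u\to0$,

$$\alpha_X(0)\to2\Phi(-\ell/2),\qquad\frac{\alpha_X(u)-\alpha_X(0)}u\to\Phi(-\ell/2).$$

For $h\in C_c^\infty(\mathbf R)$ and $\xi\sim\mathcal N(0,1)$, the rescaled generator is

$$Gh(x,y)=I\,\mathrm E_\xi\Big[\big(h(y+\sigma\xi)-h(y)\big)\,\alpha_x\Big(\log\frac{f(y+\sigma\xi)}{f(y)}\Big)\Big].$$

By Taylor's formula it is bounded by a constant times $1+|(\log f)'(y)|$, and

$$\mathrm E\big|Gh(X,Y_0)-\tfrac12\upsilon(\ell)\big(h''+h'(\log f)'\big)(Y_0)\big|\to0. \tag{3}$$

One increment of $Y$ is bounded by $\sigma|\xi|$. Its conditional mean is $O(\sigma^2(1+|(\log f)'(Y)|))$, because $\alpha_x$ is 1-Lipschitz. Stationarity and Burkholder's inequality give $\mathrm E|Y_{i+m}-Y_i|^4=O((m\sigma^2)^2)$ for bounded $m\sigma^2$. The processes are therefore tight, with continuous limits. By (3) and stationarity, every limit solves the martingale problem of the stated diffusion with initial law $f$. This problem is well posed, since the drift is Lipschitz. □

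### 6.3 Proof of Theorem 4

Take $\rho\le\varepsilon/2$ from Lemma 12 with accuracy $\varepsilon^2/4$. Set

$$\eta=\rho/4,\quad\delta'=\rho^3\delta/20,\quad L=\lfloor\rho\delta n/4\rfloor,\quad j=n-L,\quad x=\rho^2L,\quad y=L/\rho .$$

Condition (2) forces $(1+\delta)n<d$. It also shows that $v_0$ varies by a factor of at most $1+\eta$ on $[(1-\delta)n,(1+\delta)n]$. For large $n$, this interval contains $m_1=j+\lfloor x/2\rfloor$ and $m_2=j+\lceil2y\rceil$, and $j\le(1-\delta')m_1$. Lemma 14 gives, with probability at least $1-2\delta'$,

$$\frac{v_0(m_1)}{1+\delta'}\le v_j(x)\le v_j(y)\le\frac{v_0(m_2)}{1-\delta'} .$$

On this event, any two of $v_j(x)$, $v_j(y)$ and $v_0(n)$ are within a factor $1+\rho$. By Lemma 12, $D(\pi^n,1/v_j(x))\le\varepsilon/2$ with conditional probability at least $1-\varepsilon/2$. Replacing $v_j(x)$ by $v_0(n)$ changes $D$ by at most $\rho$. □

## 7 Gaussian Smoothing

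Let $\mu$ be log-concave in dimension $p$. Write $V=V_t$, $H=\nabla^2V$, $I=I_\mu(t)$ and $N=tI$. Expectations of functions of the position are under $\mu_t$, and norms of tensors are Hilbert–Schmidt norms.

If $Y=X+\sqrt t\,G$ with $X\sim\mu$ and $G$ standard normal, then $tH(y)=\mathrm{Id}-\mathrm{Cov}(X\mid Y=y)/t$. Together with Prékopa's theorem, this gives

$$0\preceq H\preceq t^{-1}\mathrm{Id}. \tag{4}$$

The higher derivatives of $V$ are multiples of cumulants of the strongly log-concave conditional law, so they are bounded. Since $\mu_t$ has exponential tails, the integrations by parts below are justified. In particular $I=\mathrm E\,\mathrm{tr}H$, and with $\mathcal L=\Delta-\nabla V\cdot\nabla$ we have Bochner's identity

$$\mathrm E(\mathcal L\psi)^2=\mathrm E\|\nabla^2\psi\|^2+\mathrm E\,\nabla\psi^\top H\nabla\psi. \tag{5}$$

**Lemma 7.** *(a) We have $-I_\mu'(t)=\mathrm E\|H\|^2\le I/t$, so $N_\mu$ is nondecreasing. Also $\mathrm E\|\nabla^3V\|^2\le4I/t^2$ and $0\le I_\mu''(t)\le6I/t^2$.*

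*(b) Both $\mathrm E(\Delta V-I)^2$ and $\mathrm E(z^\top Hz-I)^2$ are at most $C(1+N)/t^2$.*

*(c) If the covariance eigenvalues of $\mu$ lie in $[\lambda_{\min},\lambda_{\max}]$, then*

$$\frac{pt}{t+\lambda_{\max}}\le N\le\min\Big(p,\;C+\frac{Ctp^4}{\lambda_{\min}}\Big),$$

*and $N\to0$ as $t\to0$.*

*Proof.* (a) We use the heat-flow calculus, as in [12]. Let $\mathcal D=\partial_t-\frac12\Delta+\nabla V\cdot\nabla$. Then $\frac d{dt}\mathrm E\psi=\mathrm E\,\mathcal D\psi$ and

$$\mathcal D(\psi\chi)=\psi\mathcal D\chi+\chi\mathcal D\psi-\nabla\psi\cdot\nabla\chi .$$

From $\partial_tV=\frac12(\Delta V-|\nabla V|^2)$ we get $\mathcal D\nabla V=0$ and $\mathcal DH=-H^2$. Hence

$$\frac d{dt}\mathrm E[\nabla V\nabla V^\top]=-\mathrm EH^2,\qquad I_\mu''=\mathrm E\|\nabla^3V\|^2+2\,\mathrm E\,\mathrm{tr}H^3. \tag{6}$$

In view of (4), it remains to bound $\nabla^3V$. Given $Y=y$, let $\zeta=(X-\mathrm E[X\mid Y=y])/\sqrt t$. Its third moment tensor is $T=-t^{3/2}\nabla^3V(y)$. Under the law of $\zeta$, the bilinear form

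$$\mathcal Q(\psi,\chi)=\mathrm E\,\nabla\psi\cdot\nabla\chi-\mathrm{Cov}(\psi,\chi)$$

is positive semidefinite by (F3). Take $\psi=\zeta^\top B\zeta$ with $B$ symmetric, and $\chi=e\cdot\zeta$. Then

$$\mathcal Q(\psi,\chi)=-T(B,e),\qquad\mathcal Q(\psi,\psi)\le4\|B\|^2,\qquad\mathcal Q(\chi,\chi)=t\,e^\top He .$$

Apply Cauchy–Schwarz, optimize over $B$, and sum over an orthonormal basis of vectors $e$. This gives $\|T\|^2\le4t\,\mathrm{tr}H$, as required.

(b) We adapt Maurey's argument [18]. By (4) and the co-coercivity of gradients of smooth convex functions,

$$V(x)+V(y)-2V\big(\tfrac{x+y}2\big)\ge\tfrac t4|\nabla V(x)-\nabla V(y)|^2 .$$

Let $R=\sqrt t\,|\nabla V|$. If the values of $R$ on two sets are separated by $u$, the Prékopa–Leindler inequality bounds the product of their probabilities by $e^{-u^2/4}$. Thus, for a median $R_0$,

$$\mathrm P(|R-R_0|\ge u)\le4e^{-u^2/4}. \tag{7}$$

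Since $R_0^2\le2N$, we get $\mathrm{Var}(R^2)\le C(1+N)$. Next, (5) with $\psi=V$ gives $\mathrm E(\Delta V-|\nabla V|^2)^2\le2I/t$. Finally, $\mathrm E(z^\top Hz-\Delta V)^2=2\mathrm E\|H\|^2\le2I/t$.

(c) The lower bound is the Cramér–Rao inequality, and $N\le p$ follows from (4). For all $x$ and every fixed $y$,

$$\nabla V(x)\cdot(y-x)\le V(y)-V(x),\qquad\mathrm E[\nabla V(Y)\cdot(Y-y)]=p. \tag{8}$$

Hence $\mathrm EV\le\min V+p$, and the convex set $\{V\le\min V+2p\}$ has mass at least $1/2$. By (F1), its width in every direction is at least $\sqrt{\lambda_{\min}}/2$. By John's theorem it contains a ball, with some centre $y_0$, of radius $r=\sqrt{\lambda_{\min}}/(4p)$.

Maximizing the first relation of (8) over $y$ in this ball gives $r|\nabla V(x)|\le2p+\nabla V(x)\cdot(x-y_0)$. Therefore $\mathrm ER\le12p^2\sqrt{t/\lambda_{\min}}$. Since $R_0\le2\mathrm ER$, the remaining assertions follow from (7). □

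## 8 Variance Along Random Lines

Put $S(\mu)=\mathrm E\,\mathrm{Var}(\mu_{X,z})$. The first lemma turns convergence in probability into control of tails. Its use of small-ball estimates for a norm is in the spirit of [13].

**Lemma 8.** *Suppose that $D(\mu,1)\to0$ along a sequence of log-concave densities. Then their dimensions tend to infinity, $a_\mu(\ell)\to2\Phi(-\ell/2)$ uniformly, and $S(\mu)\to1$. Moreover, eventually $a_\mu(\ell)\le C\ell^{-8}$ for all $\ell>0$.*

*Proof.* By Fubini's theorem, $\omega(\ell z)$ is the average over $X$ of the overlap between $\mu_{X,z}$ and its translate by $\ell$. Thus

$$\mathrm E|\omega(\ell z)-2\Phi(-\ell/2)|\le2D(\mu,1). \tag{9}$$

The function $\omega$ is even and continuous, equals 1 at the origin, and vanishes at infinity. It is log-concave by Prékopa's theorem. Let $|\cdot|_*$ be the norm with unit ball $\mathcal K=\{\omega\ge1/2\}$. Then $\omega(h)\le2^{-|h|_*}$ whenever $|h|_*\ge1$. By (9), $|z|_*$ tends in probability to $1/(2\Phi^{-1}(3/4))$, which lies in $(1/2,1)$.

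Let $w$ be the inradius of $\mathcal K$. For some unit vector $e$,

$$|z\cdot e|/w\le|z|_*\le|z|/w .$$

The first inequality and $\mathrm P(|z|_*>1)\to0$ force $w\to\infty$. The second then forces the dimension to infinity.

Eventually $w\ge16$ and (F5) applies to $\mathcal K/2$. For $\ell\ge16$ we obtain

$$a_\mu(\ell)\le\mathrm P(|z|_*\le\ell^{-1/2})+2^{-\sqrt\ell}\le(4/\sqrt\ell)^{16}+2^{-\sqrt\ell}\le C\ell^{-8}.$$

For smaller $\ell$ the bound is trivial.

The overlap of a unimodal density with its translate by $\ell$ is at least one minus $\ell$ times its maximum. By (F1), it follows that

$$\mathrm P\big(\mathrm{Var}(\mu_{X,z})\ge4\ell^2\big)\le2a_\mu(\ell).$$

So the line variances are eventually uniformly integrable. They tend to 1 in probability by (F2). □

**Lemma 9.** *For every $\eta>0$ there is $K_0$ such that $S(\mu)\le(1+\eta)/I_\mu(t)$ whenever $\mu$ is log-concave and $N_\mu(t)\ge K_0$. In particular, $S(\mu)\le(1+\eta)v_\mu(K)$ for all $K\ge K_0$.*

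*Proof.* For fixed $z$, the mean line variance is the least mean squared error in predicting the coordinate along $z$ from the projection on $z^\perp$. Revealing $G$ to a predictor for $X+\sqrt tG$ can only reduce its error. Hence $S(\mu)\le S(\mu_t)$.

Consider any sequence with $N_\mu(t)\to\infty$, normalized so that $I_\mu(t)=1$. By Lemma 8 it suffices to show that $D(\mu_t,1)\to0$.

Write a line law of $\mu_t$ as $e^{-W}$, with mean $m$ and standard deviation $s$. Put $u=\|W''-1\|_2$, the norm being taken under this law. Since $W''=z^\top Hz$, Lemma 7(b) gives $\mathrm Eu^2\to0$. By (F1),

$$\|W'-(c-m)\|_2\le\sqrt{12}\,su .$$

Also $\|W'\|_2^2=\int W''e^{-W}\le1+u$. Therefore $s\le\sqrt{1+u}+\sqrt{12}\,su$, so $s\le2$ when $u$ is small. Now (F4) gives $D(\mu_t,1)\to0$. □

## 9 Smoothing by Random Projection

### 9.1 Removing One Direction

**Lemma 10.** *Let $\mu$ be log-concave in dimension at least 2, and let $\mu'$ be its marginal on $z^\perp$. In the notation of Section 7, put $\Lambda=I_\mu(t)-I_{\mu'}(t)$. Then $0\le\Lambda\le1/t$. If $N\ge1$, then*

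$$\Big|\mathrm E_z\Lambda-\frac{\mathrm E\|H\|^2}I\Big|\le\frac C{t\sqrt N}.$$

*Proof.* Smoothing commutes with taking marginals. The gradient of the potential of $\mu'_t$ is the conditional mean of $\nabla V$ given the line. Thus

$$\Lambda=\sum_i\mathrm E\,\mathrm{Var}(\partial_iV\mid\text{line})\ge0 .$$

Let $\chi=|Hz|^2/z^\top Hz$, with $0/0=0$. By (4), $\chi\le1/t$. By (F3), $\Lambda\le\int\chi\,d\mu_t\le1/t$.

Put $Q=\mathrm E\|H\|^2=\mathrm E[\chi\,z^\top Hz]$. Lemma 7(b) gives

$$\mathrm E_z\Lambda-Q/I\le t^{-1}\mathrm E|1-z^\top Hz/I|\le C/(t\sqrt N).$$

For the reverse bound, let $\phi_i=(Hz)_i/I$ and $\psi_i=\phi_i\,\partial_zV-\partial_z\phi_i$. Then $\psi_i$ has mean zero on each line, so the mean conditional variance of $\partial_iV$ is at least $2\mathrm E[\psi_i\partial_iV]-\mathrm E\psi_i^2$. Integration by parts gives

$$\mathrm E[\psi_i\partial_iV]=\mathrm E[\phi_i(Hz)_i],\qquad\mathrm E\psi_i^2=\mathrm E\big[\phi_i^2\,z^\top Hz+(\partial_z\phi_i)^2\big].$$

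Sum over $i$ and average over $z$, using Gaussian fourth moments:

$$\mathrm E_z\Lambda\ge\frac{2Q}I-\frac1{I^2}\,\mathrm E\Big[\|H\|^2\Delta V+2\,\mathrm{tr}H^3+|\nabla\Delta V|^2+2\|\nabla^3V\|^2\Big].$$

We have $\nabla\Delta V=\mathcal L\nabla V+H\nabla V$. By (4), (5) and Lemma 7(a), the last three terms in the bracket therefore have expectation at most $CI/t^2$. For the first, $\|H\|^2\le\Delta V/t$ and Lemma 7(b) give

$$\mathrm E[\|H\|^2\Delta V]\le QI+t^{-1}\mathrm E\big[\Delta V\,|\Delta V-I|\big]\le QI+\frac{CI^2}{t\sqrt N}. \qquad\square$$

### 9.2 Normality of the Line Laws

Let $J_s(\mu)$ be the expectation, over $X$ and $z$, of the Fisher information of $\mu_{X,z}*\mathcal N(0,s)$. This involves smoothing along one line only. The next lemma bounds it using a much stronger smoothing of the original density.

**Lemma 11.** *Let $\nu$ be log-concave in dimension $p$, and let $\mu$ be its random marginal of codimension $n<p$. For all $s,t>0$,*

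$$\mathrm E\,J_s(\mu)\le I_\nu(t)+\frac{N_\nu(t)}{(n+1)s}.$$

*Proof.* Let $r=n+1$, let $Z$ be a $p\times r$ standard Gaussian matrix, and put $\Sigma=sZZ^\top$. Condition on $Z$. Write $\mathcal I(\Gamma)$ for the Fisher information matrix of $\nu*\mathcal N(0,\Gamma)$, and define

$$k(u)=\mathrm{tr}\big[(\Sigma+u\,\mathrm{Id})\,\mathcal I(\Sigma+u\,\mathrm{Id})\big],\qquad u>0 .$$

As in (4), the Hessian $H$ of the corresponding potential satisfies $0\preceq H\preceq(\Sigma+u\,\mathrm{Id})^{-1}$. By (6),

$$k'(u)=\mathrm E\,\mathrm{tr}\big[H-H(\Sigma+u\,\mathrm{Id})H\big]\ge0 .$$

Convolution decreases the Fisher information matrix. Hence, for $u\le t$,

$$\mathrm{tr}\big[\Sigma\,\mathcal I(\Sigma+u\,\mathrm{Id})\big]\le k(t)\le N_\nu(t)+\mathrm{tr}\big[\Sigma\,\mathcal I(t\,\mathrm{Id})\big]. \tag{10}$$

Let $X\sim\nu$, $\xi\sim\mathcal N(0,s\,\mathrm{Id}_r)$ and a standard normal $G$ be independent, and set $Y_u=X+Z\xi+\sqrt u\,G$. By Gaussian integration by parts, the left side of (10) equals $s^{-1}\mathrm E|\mathrm E[\xi\mid Y_u]|^2$. Now

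$$\mathrm E|\mathrm E[\xi\mid Y_u]|^2=\sup_\psi\mathrm E\big[2\xi\cdot\psi(Y_u)-|\psi(Y_u)|^2\big],$$

where $\psi$ ranges over bounded continuous maps. This quantity is therefore lower semicontinuous at $u=0$, and the bound persists there. Average over $Z$ and use exchangeability of its columns:

$$s^{-2}\,\mathrm E\big(\mathrm E[\xi_r\mid Y_0,Z]\big)^2\le I_\nu(t)+\frac{N_\nu(t)}{rs}.$$

Let $P$ project onto the orthogonal complement of the first $n$ columns. Replacing $Y_0$ by $PY_0=PX+\xi_rPZe_r$ can only decrease the left side. The resulting expression is $\mathrm EJ_s(\mu)$, by the same Gaussian identity on each line. □

**Lemma 12.** *For every $\varepsilon>0$ and all sufficiently small $\rho\in(0,1/2)$, the following holds. Let $\nu$ be log-concave in dimension $p$, let $L$ be an integer, and suppose that*

$$1\le x\le\rho^2L,\qquad L/\rho\le y<p,\qquad v_\nu(y)\le(1+\rho)v_\nu(x).$$

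*Then the random marginal $\mu$ of codimension $L$ satisfies $\mathrm E\,D(\mu,1/v_\nu(x))\le\varepsilon$.*

*Proof.* Normalize $v_\nu(x)=1$. Below, $o(1)$ refers to $\rho\to0$ and is uniform in all other data.

At $t=\tau_\nu(y)\le(1+\rho)y$, Lemma 10 gives $N_\mu(t)\ge y-L\ge(1-\rho)y$. This is at least $\rho^{-3}/2$, and $I_\mu(t)\ge(1-\rho)/(1+\rho)$. By Lemma 9, for every choice of the subspace,

$$S(\mu)\le1+o(1).$$

Lemma 11, with $t=\tau_\nu(x)=x$ and $s=\rho$, gives $\mathrm EJ_\rho(\mu)\le1+\rho$.

These two bounds force near equality in the Cramér–Rao inequality. Indeed, for a law with mean $m$, the integral in (F4) equals its Fisher information plus its variance minus 2. Hence

$$4\,\mathrm E\big\|\mu_{X,z}*\mathcal N(0,\rho)-\mathcal N(m_{X,z},1)\big\|_{TV}^2\le\mathrm E\big[J_\rho(\mu)+S(\mu)+\rho-2\big]\le o(1).$$

As $\rho\to0$, the centred line laws themselves converge weakly to $\mathcal N(0,1)$ in probability. They are log-concave, so (F2) gives convergence in total variation. □

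**Lemma 13.** *For every $\eta\in(0,1)$ there are $A\ge1$ and $K_0$ with the following property. Let $\nu$ be log-concave in dimension $p$, and let $\mu$ be its random marginal of codimension $n$, where $x\ge1$ and $Ax\le n<p$. Then, for $K\ge K_0$,*

$$\mathrm P\big(v_\mu(K)\ge(1-\eta)v_\nu(x)\big)\ge1-\eta .$$

*Proof.* Normalize $v_\nu(x)=1$ and put $s=\eta/8$. Let $\tilde\mu$ be a random marginal of codimension $\lceil64x/\eta^2\rceil$. The Cramér–Rao and Jensen inequalities, followed by Lemma 11, give

$$\mathrm E\frac1{S(\tilde\mu)+s}\le\mathrm EJ_s(\tilde\mu)\le1+\frac\eta8 .$$

By Markov's inequality, $S(\tilde\mu)+s>1-\eta/2$ with probability at least $\eta/4$. On that event, Lemma 9 with accuracy $\eta/4$ gives $v_{\tilde\mu}(K)\ge1-\eta$.

Choose an integer $B$ with $(1-\eta/4)^B\le\eta$, and let $A=65B/\eta^2$. The $n$ directions contain $B$ independent blocks of the above size. With probability at least $1-\eta$, some block succeeds. Removing further directions cannot decrease $v(K)$, by Lemma 10. □

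### 9.3 The Equation for the Scale

We now remove directions one at a time, reducing the smoothing so that the Fisher information stays nearly constant. This is a nonlinear version of the moving barrier used for random matrices in [25].

**Lemma 14.** *For every $\delta\in(0,1/2)$ there is $m_0$ such that the following holds for every log-concave $\pi$ on $\mathbf R^d$. If $m$ and $j$ are integers with $m_0\le m<d$ and $0\le j\le(1-\delta)m$, then with probability at least $1-\delta$,*

$$(1-\delta)\,v_j\big((m-j)/2\big)\le v_0(m)\le(1+\delta)\,v_j\big(2(m-j)\big).$$

*Proof.* Normalize $v_0(m)=1$ and let $F_i=I_i(m-i)$, so that $F_0=1$. Stop this sequence at time $j$, or earlier if it leaves $[1/2,3/2]$.

Consider a step before stopping. Put $t=m-i-1\ge\delta m$, $I=I_i(t)$ and $Q=-I_i'(t)$. By Lemma 7(a), we have $1/2\le I\le3$, $0\le Q\le I/t$ and

$$F_i=I-Q+O(t^{-2}).$$

Also $F_{i+1}=I-\Lambda$, with $\Lambda$ as in Lemma 10. Therefore

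$$\mathrm E[F_{i+1}-F_i\mid z_1,\dots,z_i]=\frac QI\,(I-1)+O(t^{-3/2}).$$

In absolute value this is at most $|F_i-1|/(\delta m)+C(\delta m)^{-3/2}$.

The martingale part $M_i$ of the stopped sequence has increments bounded by $1/(\delta m)$. Doob's inequality gives $\mathrm E\max_iM_i^2\le4/(\delta^2m)$. By Gronwall's inequality, up to and including the stopping time,

$$\max_i|F_i-1|\le e^{1/\delta}\Big(C\delta^{-3/2}m^{-1/2}+\max_i|M_i|\Big).$$

For large $m$, the right side is at most $\delta$ with probability at least $1-\delta$. On this event the sequence is not stopped early, and $|I_j(m-j)-1|\le\delta$. In particular,

$$(m-j)/2<N_j(m-j)<2(m-j).$$

Since $I_j$ is nonincreasing, we conclude that

$$v_j\big((m-j)/2\big)\le\frac1{I_j(m-j)}\le v_j\big(2(m-j)\big),$$

which proves the lemma. □

## 10 Discussion

Narrow directions and hard boundaries lead to different limits for RWM, and they have been analysed by different methods. The results above show that, among log-concave targets, neither effect is stable under random marginalization. For all but logarithmically many codimensions, one recovers the acceptance curve, the optimal scale and the optimal rate of the *iid* theory, to any prescribed accuracy. The remaining dependence on the target lies in the single number $I$, located by (1).

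Some restriction on the target is necessary. An equal mixture of $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(0,4\,\mathrm{Id})$ keeps this form under projection, and in high dimension its line laws have two distinct variances. Proposition 6 shows that the dependence on $\kappa$ cannot be dropped either. We do not know whether the term $\log d$ in the number of exceptional codimensions is needed.

Finally, the theorems concern RWM on the exact marginal. They do not assert that 0.234 is optimal for RWM on $\pi$ itself, which [3] and [19] show to be false. Whether collapsing saves computing time depends on the cost of the $n$-dimensional integrals. The gain per iteration is largest in the setting of Corollary 5, where a fixed number of random directions removes the influence of arbitrarily narrow components.

## References

[1] Barbier, J., Dia, M., Macris, N., Krzakala, F. (2016). The mutual information in random linear estimation. arXiv:1607.02335.

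[2] Bédard, M. (2007). Weak convergence of Metropolis algorithms for non-i.i.d. target distributions. *Ann. Appl. Probab.* **17**, 1222-44.

[3] Bédard, M. (2008). Optimal acceptance rates for Metropolis algorithms: moving beyond 0.234. *Stochastic Process. Appl.* **118**, 2198-222.

[4] Bobkov, S.G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27**, 1903-21.

[5] Brascamp, H.J., Lieb, E.H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366-89.

[6] Cule, M., Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* **4**, 254-70.

[7] Dereziński, M., Rebrova, E. (2022). Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.

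[8] Dobson, P., Sanz-Serna, J.M., Zygalakis, K.C. (2026). Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

[9] Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* **9**, 543-60.

[10] Guo, D., Verdú, S. (2005). Randomly spread CDMA: asymptotics via statistical physics. *IEEE Trans. Inform. Theory* **51**, 1983-2010.

[11] Klartag, B. (2007). A central limit theorem for convex sets. *Invent. Math.* **168**, 91-131.

[12] Klartag, B., Putterman, E. (2023). Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.* **32**, 939-67.

[13] Klartag, B., Vershynin, R. (2007). Small ball probability and Dvoretzky's theorem. *Israel J. Math.* **157**, 193-207.

[14] Kook, Y., Vempala, S.S. (2026). Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.

[15] Latała, R., Oleszkiewicz, K. (2005). Small ball probability estimates in terms of width. *Studia Math.* **169**, 305-14.

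[16] Liu, J.S. (1994). The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem. *J. Amer. Statist. Assoc.* **89**, 958-66.

[17] Lovász, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307-58.

[18] Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* **1**, 188-97.

[19] Neal, P., Roberts, G.O., Yuen, W.K. (2012). Optimal scaling of random walk Metropolis algorithms with discontinuous target densities. *Ann. Appl. Probab.* **22**, 1880-927.

[20] Pozza, F., Zanella, G. (2026). Zeroth-order parallel sampling. arXiv:2601.19722.

[21] Reeves, G., Pfister, H.D. (2016). The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524.

[22] Roberts, G.O., Gelman, A., Gilks, W.R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7**, 110-20.

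[23] Sherlock, C. (2013). Optimal scaling of the random walk Metropolis: general criteria for the 0.234 acceptance rule. *J. Appl. Probab.* **50**, 1-15.

[24] Sherlock, C., Roberts, G.O. (2009). Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. *Bernoulli* **15**, 774-98.

[25] Srivastava, N., Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* **41**, 3081-111.

[26] Yang, J., Roberts, G.O., Rosenthal, J.S. (2020). Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stochastic Process. Appl.* **130**, 6094-132.
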